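\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}{Problem}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\card}{\operatorname{card}}

\title{On objective consistent estimates and the splitting of non-shy sets\\ in a Polish group admitting an invariant metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a non-locally-compact Polish group with an invariant metric. Kintsurashvili, Kiria and Pantsulaia proved that a statistical structure on $G$ with continuum many parameters has an objective consistent estimate if some consistent estimate has a prevalent fibre. For structures with at least two parameters, we replace ``prevalent'' by the necessary condition ``non-shy'' when $G$ is a countable product of locally compact groups or has an infinite-dimensional Banach quotient. For arbitrary $G$ we prove the same criterion assuming that all $\boldsymbol\Delta^1_2$ sets have the Baire property. Without this assumption we prove, for arbitrary $G$, that a uniformly non-shy fibre suffices, a condition strictly weaker than prevalence. The proofs split a given non-shy Borel set into continuum many non-shy Borel sets. They also show, in ZFC, that every infinite-dimensional separable Banach space is a union of $\aleph_1$ shy sets.
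\end{abstract}

\section{Introduction}

A consistent estimate may behave badly on almost all of the sample space. For instance, the limit of the sample means recovers the mean of a Gaussian law from an infinite sample. But this limit exists and is finite only on a proper Borel subspace of $\R^\N$, which is Haar null, or \emph{shy}, in the sense of Christensen \cite{Chr}. Hence a test based on this limit rejects every hypothesis on almost every sample. An estimate is called \emph{objective} if none of its fibres is shy or prevalent, so that no hypothesis is almost always rejected or almost always accepted. The history of this notion is described in \cite{KKP}.

Let $G$ be a non-locally-compact Polish group with a two-sided invariant metric. Kintsurashvili, Kiria and Pantsulaia asked when a statistical structure on $G$ which has a consistent estimate also has an objective one. They showed that this is not always so \cite[Example 6.14]{KKP}. Their main positive result \cite[Theorem 6.21]{KKP} gives an objective estimate when there are $2^{\aleph_0}$ parameters and some consistent estimate has a \emph{prevalent} fibre.

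An obvious necessary condition is that some consistent estimate have a \emph{non-shy} fibre. We prove that, for structures with at least two parameters, this condition is also sufficient in each of the following cases:
\begin{itemize}
\item[(A)] $G$ is a countable product of locally compact Polish groups, for example $\R^\N$;
\item[(B)] $G$ admits a continuous homomorphism onto an infinite-dimensional Banach space, for example $G=\ell_2$ or $G=C[0,1]$;
\item[(C)] $G$ is arbitrary, and every $\boldsymbol\Delta^1_2$ subset of $\N^\N$ has the Baire property.
\end{itemize}
The hypothesis in (C) is equivalent to the existence of a Cohen real over $L[r]$ for every real $r$ \cite{IS}. So it follows from Martin's Axiom with $2^{\aleph_0}>\aleph_1$, and also from the existence of a measurable cardinal. We do not know whether it can be dropped. For arbitrary $G$ we prove in ZFC that a \emph{uniformly non-shy} fibre is sufficient (Definition~\ref{d:uns}). This contains the theorem of \cite{KKP} and is strictly stronger in every such group.

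The proof in \cite{KKP} rests on Solecki's theorem \cite{Sol96} that $G$ contains continuum many disjoint non-shy closed sets, which extended examples of Dougherty \cite{Dou}. A prevalent set meets each of these sets in a non-shy set, whereas a non-shy set may lie inside just one of them. We therefore have to construct such a family inside a \emph{prescribed} non-shy set; Remark~\ref{r:nec} shows that this cannot be avoided. In case (B) the construction also shows that $G$ is a union of $\aleph_1$ shy sets and that every set of cardinality less than $2^{\aleph_0}$ is shy. For Banach spaces this turns the bounds on these two cardinal invariants given by Banakh \cite{Ban} and by Elekes and Po\'or \cite[Corollaries 2.2 and 2.4]{EP} into exact values.

The paper is organized as follows. Section~2 contains definitions and auxiliary facts. Section~3 studies the rate at which a point is approximated by a fixed dense sequence. Section~4 uses this rate to split uniformly non-shy sets, and all non-shy Borel sets in cases (A) and (C). Section~5 treats case (B) by a different method. Section~6 derives the theorem on estimates and shows that its conclusion cannot be improved to ``strong objective''.

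\section{Auxiliary notions and facts from measure theory and descriptive set theory}

Throughout, $G$ is a non-locally-compact Polish group with a complete two-sided invariant metric $\rho$. In Sections 2--4 we assume, as we may, that $\rho\le1$. We put $\N=\{0,1,\dots\}$ and write $\alpha|n$ for the first $n$ terms of a sequence $\alpha$. The space of Borel probability measures on a Polish space $X$ is denoted by $\PP(X)$.

\begin{defn}
A Borel set $A\subseteq G$ is \emph{shy} if it has a \emph{testing measure}, that is, some $\mu\in\PP(G)$ with $\mu(gAh)=0$ for all $g,h\in G$. Subsets of such sets are also called shy. Complements of shy sets are \emph{prevalent}. A set which is neither shy nor prevalent is \emph{Haar ambivalent}.
\end{defn}

Shy sets form a $\sigma$-ideal, and testing measures may be taken with compact support \cite[Section 3.2]{EN}. Every $\sigma$-compact subset of $G$ is shy \cite[Proposition 12]{Dou}.

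\begin{defn}[\cite{KKP}]
A \emph{statistical structure} on $G$ is a family $(\mu_\theta)_{\theta\in\Theta}$ in $\PP(G)$. A \emph{consistent estimate} for it is a map $T:G\to\Theta$ whose fibres $T^{-1}(\theta)$ are Borel and satisfy $\mu_\theta(T^{-1}(\theta))=1$. It is \emph{objective} if all its fibres are Haar ambivalent. An objective estimate is \emph{strong} if for all $\theta_1,\theta_2$ some surjective isometry of $G$ maps $T^{-1}(\theta_1)$ onto $T^{-1}(\theta_2)$ up to a shy set.
\end{defn}

\begin{defn}
A Borel set $A\subseteq G$ is \emph{splittable} if there is a Borel map $\psi:G\to2^\N$ such that $A\cap\psi^{-1}(\alpha)$ is non-shy for every $\alpha\in2^\N$.
\end{defn}

\begin{defn}\label{d:uns}
A Borel set $A\subseteq G$ is \emph{uniformly non-shy} if for every compact $K\subseteq G$ there is $\lambda\in\PP(G\times G)$ such that
\begin{equation}\label{e:uns}
\lambda(\{(g,h):gyh\in A\})>0\qquad\text{for all }y\in K.
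\end{equation}
\end{defn}

\begin{lem}\label{l:uns}
\begin{enumerate}
\item[(i)] A uniformly non-shy set is non-shy.
\item[(ii)] If $A$ is uniformly non-shy and $S$ is Borel and shy, then $A\setminus S$ is uniformly non-shy.
\item[(iii)] A Borel set is uniformly non-shy if it is prevalent, or has non-empty interior, or contains a two-sided translate of every compact set.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Given $\mu\in\PP(G)$, apply \eqref{e:uns} to a compact $K$ with $\mu(K)>0$. Fubini's theorem gives $g,h$ with $\mu(g^{-1}Ah^{-1})>0$.

(ii) Let $\nu$ be a testing measure for $S$ with compact support $C$. Given $K$, choose $\lambda$ for $A$ and $CK$. If $(g,h)\sim\lambda$ and $w\sim\nu$ are independent and $y\in K$, then $gwyh$ lies in $A$ with positive probability and in $S$ with probability zero. So the law of $(gw,h)$ works for $A\setminus S$ and $K$.

(iii) In the second case take $\lambda$ with full support, and in the third take a Dirac measure. The first case follows from (ii) with $A=G$.
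\end{proof}

Product testing measures were studied by Solecki, for amenable factors in \cite{Sol01} and for countable factors in \cite{Sol05}. The next lemma is of the same kind. We use Kakutani's theorem \cite{Kak} in the following form: if $\nu_n$ and $\nu_n'$ are equivalent probability measures for each $n$, and $\sum_n\|\nu_n-\nu_n'\|<\infty$ in total variation, then $\bigotimes_n\nu_n$ and $\bigotimes_n\nu_n'$ are equivalent.

\begin{lem}\label{l:prod}
If $G=\prod_nG_n$, where the $G_n$ are locally compact Polish groups, then every non-shy Borel set $A\subseteq G$ is uniformly non-shy.
\end{lem}

\begin{proof}
It suffices to consider $K=\prod_nK_n$ with $K_n$ compact. Fix $n$. Let $\kappa\in\PP(G_n)$ have a continuous strictly positive density with respect to right Haar measure. Let $u$ be distributed according to normalized right Haar measure on a compact neighbourhood $V$ of the identity. Since $VK_n$ is compact, there is $C$ such that, for every $y\in K_n$, the law of $uy$ has a density $p_y\le C$ with respect to $\kappa$.

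Take an integer $R\ge\max(2,4^nC)$. Let $s_1,\dots,s_R$ have law $\kappa$, let $I$ be uniform on $\{1,\dots,R\}$, and let these variables and $u$ be independent. Put
\[
a_n=s_1\cdots s_{I-1}u,\qquad b_n=s_{I+1}\cdots s_R,\qquad \nu_n=\kappa^{*R}.
\]
If the $I$-th entry of $(s_1,\dots,s_R)$ is replaced by $uy$, the resulting vector has density $R^{-1}\sum_ip_y(x_i)$ with respect to $\kappa^{\otimes R}$. This density has mean $1$ and variance at most $C/R$. Hence the law of $a_nyb_n$ is within $2^{-n}$ of $\nu_n$ in total variation. Both laws are equivalent to Haar measure, because both are mixtures of convolutions having $\kappa$ as a factor.

Make these choices independently for all $n$, and put $a=(a_n)$, $b=(b_n)$ and $\nu=\bigotimes_n\nu_n$. By Kakutani's theorem the law of $ayb$ is equivalent to $\nu$ for every $y\in K$. As $A$ is non-shy, $\nu(g^{-1}Ah^{-1})>0$ for some $g,h$. The law of $(ga,bh)$ satisfies \eqref{e:uns}.
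\end{proof}

We equip $\PP(G)$ with the metric
\[
W(\mu,\mu')=\sup\Big\{\Big|\int f\,d\mu-\int f\,d\mu'\Big|: f\text{ is $1$-Lipschitz}\Big\}.
\]
It is complete and separable, induces the weak topology, and satisfies $W\le1$. Compact subsets of $\PP(G)$ are uniformly tight; see \cite[Chapter 11]{Dud}. We also need the following facts, in which $X$ and $Y$ are Polish spaces \cite[17.25, 20.5, 36.14, 8.38]{Kec}.
\begin{itemize}
\item[(D1)] If $B\subseteq X\times Y$ is Borel, then $(x,\mu)\mapsto\mu(B_x)$ is Borel on $X\times\PP(Y)$.
\item[(D2)] (Martin) Every infinite game of perfect information with a countable set of moves and a Borel payoff is determined.
\item[(D3)] (Kond\^o) Every coanalytic subset of $X\times Y$ contains the coanalytic graph of a function defined on its projection to $X$.
\item[(D4)] A Baire measurable map $X\to Y$ has a continuous restriction to some dense $G_\delta$ set.
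\end{itemize}

\section{On the rate of approximation by a dense sequence}

Fix a dense sequence $(q_j)_{j\in\N}$ in $G$, and put
\[
\varphi_i(z)=\min_{j\le i}\rho(z,q_j),\qquad D=G\setminus\{q_j:j\in\N\}.
\]
The functions $\varphi_i:G\to[0,1]$ are $1$-Lipschitz and decrease pointwise to $0$. They are positive on the prevalent set $D$. For $z\in D$ define a measure $m_z$ on $\N$ by
\[
m_z(\{i\})=\log\frac{\varphi_i(z)}{\varphi_{i+1}(z)}.
\]
It is finite on finite sets, and $m_z(\N)=\infty$. We shall classify points according to where this measure is concentrated.

Let $\Sigma$ be the countable discrete set of finite binary words. For a \emph{colouring} $c\in\Sigma^\N$ and $\alpha\in2^\N$, put
\[
Y(c,\alpha)=\big\{z\in D:\ m_z(\{i:c(i)\text{ does not begin with }\alpha|n\})<\infty\text{ for all }n\big\}.
\]
The relation $z\in Y(c,\alpha)$ is Borel in $(c,\alpha,z)$.

\begin{lem}\label{l:col}
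Let $A$ be Borel. If there is a colouring $c$ such that $A\cap Y(c,\alpha)$ is non-shy for every $\alpha$, then $A$ is splittable.
\end{lem}

\begin{proof}
Let $E_n$ be the set of those $i$ for which $c(i)$ has the letter $1$ in position $n$. Put $\psi(z)(n)=1$ if $z\in D$ and $m_z(\N\setminus E_n)<\infty$, and $\psi(z)(n)=0$ otherwise. The map $\psi$ is Borel. Let $z\in Y(c,\alpha)$. If $\alpha(n)=1$, then $m_z(\N\setminus E_n)<\infty$. If $\alpha(n)=0$, then $m_z(E_n)<\infty$, so $m_z(\N\setminus E_n)=\infty$. Thus $\psi=\alpha$ on $Y(c,\alpha)$.
\end{proof}

The next lemma is a form of Solecki's connection between shy and non-dominating sets \cite{Sol01}; see also \cite{Ban}. We include the proof.

\begin{lem}\label{l:slow}
For every $b=(b_s)\in\N^\N$, the Borel set
\[
S(b)=\{z\in D:\ \varphi_{b_s}(z)\ge 1/(s+1)\text{ for all sufficiently large }s\}
\]
is prevalent.
\end{lem}

\begin{proof}
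No ball of $G$ is totally bounded. Start with $\delta_0=1$. Given $\delta_k$, choose $0<\varepsilon_k\le\delta_k$ so that the $\delta_k$-ball about the identity contains an infinite $\varepsilon_k$-separated set, and put $\delta_{k+1}=\varepsilon_k/8$. Then $\sum_{j>k}\delta_j<\varepsilon_k/4$. Choose $s_0<s_1<\cdots$ with $1/(s_k+1)\le\varepsilon_k/4$, and put
\[
Q_k=\{q_j:j\le\max_{s<s_{k+1}}b_s\}.
\]
Let the $w_k$ be independent, with $w_k$ uniform on an $\varepsilon_k$-separated subset of the $\delta_k$-ball having $2^k|Q_k|$ points. The product $w=w_0w_1\cdots$ converges.

Fix $g,h\in G$. If $\varphi_{b_s}(gwh)<1/(s+1)$ for some $s\in[s_k,s_{k+1})$, then $\rho(gw_0\cdots w_kh,Q_k)<\varepsilon_k/2$. For fixed $w_0,\dots,w_{k-1}$ this holds for at most $|Q_k|$ values of $w_k$, so it has probability at most $2^{-k}$. By the Borel--Cantelli lemma, the law of $w$ is a testing measure for $D\setminus S(b)$.
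\end{proof}

Let $\Omega=\prod_{s\in\N}\{1,\dots,2^s\}$, with the product $P$ of the uniform measures.

\begin{defn}
A \emph{gap system bounded by $b\in\N^\N$} consists of measures $\mu_\omega\in\PP(G)$ and intervals of integers $J_s(\omega)=[M_s(\omega),L_s(\omega))$, for $\omega\in\Omega$ and $s\in\N$, such that:
\begin{enumerate}
\item[(i)] $J_s(\omega)$ depends only on $\omega|(s+1)$, and for fixed $\omega|s$ the $2^s$ intervals obtained by varying $\omega_s$ are pairwise disjoint;
\item[(ii)] $L_s(\omega)\le b_s$;
\item[(iii)] $W(\mu_\omega,\mu_{\omega'})\le2^{-s}$ whenever $\omega|s=\omega'|s$.
\end{enumerate}
We write $J(\omega)=\bigcup_sJ_s(\omega)$.
\end{defn}

The following lemma is the main tool. It says that random gaps carry only finite mass, even when the point is drawn from a measure which depends on the gaps.

\begin{lem}\label{l:gap}
For every gap system bounded by $b$ and all $g,h\in G$,
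\[
\int_\Omega\mu_\omega\big(\{y:\ gyh\in S(b),\ m_{gyh}(J(\omega))=\infty\}\big)\,dP(\omega)=0.
\]
\end{lem}

\begin{proof}
For an interval $I=[M,L)$ put $\Delta_I(y)=\varphi_M(gyh)-\varphi_L(gyh)$. This function is non-negative, and it is $2$-Lipschitz because $\rho$ is invariant. The sum of the $\Delta_I$ over pairwise disjoint intervals is at most $1$.

Fix $s$ and $\omega'\in\Omega$. If $\omega|s=\omega'|s$, then by (iii)
\[
\int\Delta_{J_s(\omega)}\,d\mu_\omega\le\int\Delta_{J_s(\omega)}\,d\mu_{\omega'}+2\cdot2^{-s}.
\]
By (i), the mean of the last integral over such $\omega$ is at most $2^{-s}$. Hence
\[
\int_\Omega\int_G\sum_s(s+1)\Delta_{J_s(\omega)}(y)\,d\mu_\omega(y)\,dP(\omega)\le\sum_s3(s+1)2^{-s}<\infty.
\]
So the series under the integral converges for almost every pair $(\omega,y)$. If $z=gyh\in S(b)$, then by (ii), for all large $s$,
\[
m_z(J_s(\omega))=\log\frac{\varphi_{M_s(\omega)}(z)}{\varphi_{L_s(\omega)}(z)}
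\le\frac{\Delta_{J_s(\omega)}(y)}{\varphi_{b_s}(z)}\le(s+1)\Delta_{J_s(\omega)}(y).
\]
Thus $m_z(J(\omega))<\infty$ whenever the series converges.
\end{proof}

\section{On the splitting of non-shy sets in a group admitting an invariant metric}

The proof of the first theorem was suggested by the game analysis of analytic dominating sets due to Brendle, Hjorth and Spinas \cite{BHS}.

\begin{thm}\label{t:uns}
Every uniformly non-shy set $A\subseteq G$ is splittable.
\end{thm}

\begin{proof}
Fix a dense sequence $(\nu_j)$ in $\PP(G)$ and a Borel surjection $e\mapsto\lambda_e$ of $2^\N$ onto $\PP(G\times G)$. Consider the following game. In round $s\in\N$, Player I plays $(M_s,e_s)\in\N\times\{0,1\}$, and then Player II plays $(L_s,j_s)\in\N\times\N$. The rules are
\[
M_s<L_s\le M_{s+1},\qquad W(\nu_{j_s},\nu_{j_{s+1}})\le2^{-s-3}.
\]
A play determines $e=(e_s)$, the set $J=\bigcup_s[M_s,L_s)$, and the measure $\mu=\lim_s\nu_{j_s}$, which satisfies
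\begin{equation}\label{e:lim}
W(\mu,\nu_{j_s})\le2^{-s-2}.
\end{equation}
Player I wins if
\begin{equation}\label{e:win}
(\lambda_e\otimes\mu)\big(\{(g,h,y):\ gyh\in A\cap D,\ m_{gyh}(J)<\infty\}\big)>0.
\end{equation}
By (D1) the payoff is Borel, so by (D2) the game is determined.

\medskip
\textbf{Step 1.} \emph{Player II has no winning strategy.}

Let $\tau$ be a strategy of II. For $e\in2^\N$ and $\omega\in\Omega$ we define a play against $\tau$. At the start of round $s$, put $M^1=L_{s-1}$, or $M^1=0$ if $s=0$. For $k=1,\dots,2^s$, let $M^{k+1}$ be the number $L_s$ with which $\tau$ would answer the move $(M^k,e_s)$ in the current position. Player I then plays $(M^{\omega_s},e_s)$. The $2^s$ possible intervals $[M^k,M^{k+1})$ are pairwise disjoint. Let $\mu_{e,\omega}$ be the measure produced by this play.

The first $s$ rounds depend only on $e|s$ and $\omega|s$. So there is a sequence $b$ with $L_s\le b_s$ in all these plays. By \eqref{e:lim},
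\[
W(\mu_{e,\omega},\mu_{e',\omega'})\le2^{-s}\quad\text{if } e|s=e'|s\text{ and }\omega|s=\omega'|s.
\]
For each fixed $e$ we therefore have a gap system bounded by $b$. Moreover, the set of all $\mu_{e,\omega}$ is a continuous image of $2^\N\times\Omega$, hence compact. By uniform tightness there is a compact $K\subseteq G$ with $\mu_{e,\omega}(K)>0$ for all $e$ and $\omega$.

By Lemmas~\ref{l:uns}(ii) and~\ref{l:slow}, the set $A\cap S(b)$ is uniformly non-shy. Choose $e$ so that $\lambda_e$ satisfies \eqref{e:uns} for this set and $K$. Then for every $\omega$,
\[
(\lambda_e\otimes\mu_{e,\omega})(\{(g,h,y):gyh\in A\cap S(b)\})>0.
\]
Now integrate the identity of Lemma~\ref{l:gap} with respect to $\lambda_e$. It follows that, for almost every $\omega$, almost all of these triples satisfy $m_{gyh}(J)<\infty$. For such $\omega$, Player I wins against $\tau$.

\medskip
\textbf{Step 2.} \emph{Construction of a colouring.}

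By Step 1, Player I has a winning strategy $\sigma$. Since the $L_s$ strictly increase, for each $n$ there are only finitely many positions consistent with $\sigma$ in which all numbers played by II are at most $n$. Choose $0=n_0<n_1<\cdots$ so that $n_{k+1}$ exceeds every number $M$ prescribed by $\sigma$ in a position in which all numbers played by II are at most $n_k$. Let $c$ be constant on each interval $[n_k,n_{k+1})$ and take each value in $\Sigma$ on infinitely many of these intervals.

Fix $\alpha\in2^\N$ and $\mu\in\PP(G)$. Let II play against $\sigma$ as follows. In round $s$, choose $j_s$ with $W(\nu_{j_s},\mu)\le2^{-s-4}$. Then put $L_s=n_k$, where $k$ is chosen so that
\[
n_k>\max(M_s,j_0,\dots,j_s)\qquad\text{and}\qquad c=\alpha|s\ \text{ on }[n_k,n_{k+1}).
\]
These moves are legal, and the resulting measure is $\mu$. By the choice of $n_{k+1}$ we have $M_{s+1}<n_{k+1}$, so $c=\alpha|s$ on $[L_s,M_{s+1})$. Hence, for each $n$, the word $c(i)$ begins with $\alpha|n$ for all but finitely many $i\notin J$. Consequently every $z\in D$ with $m_z(J)<\infty$ belongs to $Y(c,\alpha)$.

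As $\sigma$ is winning, \eqref{e:win} gives $g,h$ with
\[
\mu(\{y:gyh\in A\cap Y(c,\alpha)\})>0.
\]
Since $\mu$ was arbitrary, $A\cap Y(c,\alpha)$ is non-shy. Lemma~\ref{l:col} completes the proof.
\end{proof}

Together with Lemma~\ref{l:prod}, this gives the following.

\begin{cor}\label{c:prod}
If $G$ is a countable product of locally compact Polish groups, then every non-shy Borel subset of $G$ is splittable.
\end{cor}

\begin{thm}\label{t:bp}
Assume that every $\boldsymbol\Delta^1_2$ subset of $\N^\N$ has the Baire property. Then every non-shy Borel set $A\subseteq G$ is splittable.
\end{thm}

\begin{proof}
Suppose that $A$ is not splittable. By Lemma~\ref{l:col}, for every colouring $c$ there is a pair $(\alpha,\mu)$ such that
\begin{equation}\label{e:bad}
\mu(\{y:gyh\in A\cap Y(c,\alpha)\})=0\qquad\text{for all }g,h\in G.
\end{equation}
By (D1) this relation is coanalytic in $(c,\alpha,\mu)$. By (D3) there is a function $c\mapsto(\alpha_c,\mu_c)$, defined on all of $\Sigma^\N$, which satisfies \eqref{e:bad} and has a coanalytic graph. The preimage of an open set under this function is $\boldsymbol\Sigma^1_2$, and so is its complement. Since $\Sigma^\N$ is homeomorphic to $\N^\N$, the function is Baire measurable. By (D4) its restriction to some set $O=\bigcap_sO_s$ is continuous, where each $O_s$ is dense and open.

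For a finite sequence $t$ of elements of $\Sigma$, let $[t]$ be the set of colourings extending $t$. Call $t$ \emph{$s$-deciding} if $[t]\subseteq O_s$ and
\[
\alpha_c|s=\alpha_{c'}|s,\qquad W(\mu_c,\mu_{c'})\le2^{-s}\qquad\text{for all }c,c'\in[t]\cap O.
\]
By density and continuity, every finite sequence has a proper $s$-deciding extension.

We define an $s$-deciding sequence $t_u$ for each $u\in\prod_{r<s}\{1,\dots,2^r\}$. Let $t_\emptyset$ be any $0$-deciding sequence. Given $t_u$, let $a_u$ be the common value of $\alpha_c|s$ on $[t_u]\cap O$, and put $M^1=|t_u|$. For $k=1,\dots,2^s$ in turn, extend $t_u$ to length $M^k$ by entries equal to $a_u$. Let $t_{u^\frown k}$ be a proper $(s+1)$-deciding extension of the result, and let $M^{k+1}$ be its length. For $\omega$ extending $u^\frown k$, put $J_s(\omega)=[M^k,M^{k+1})$.

For $\omega\in\Omega$, the colouring $c_\omega=\bigcup_st_{\omega|s}$ belongs to $O$. Write $\alpha_\omega$ and $\mu_\omega$ for $\alpha_{c_\omega}$ and $\mu_{c_\omega}$. The measures $\mu_\omega$ and the intervals $J_s(\omega)$ form a gap system. It is bounded by some $b$, since each level has finitely many intervals. If $|t_{\omega|s}|\le i<|t_{\omega|(s+1)}|$ and $i\notin J_s(\omega)$, then $c_\omega(i)=\alpha_\omega|s$. Therefore
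\begin{equation}\label{e:incl}
\{z\in D:m_z(J(\omega))<\infty\}\subseteq Y(c_\omega,\alpha_\omega).
\end{equation}

By Lemma~\ref{l:slow}, the set $A\cap S(b)$ is non-shy. So the mixture $\int\mu_\omega\,dP(\omega)$ is not a testing measure for it, and there are $g,h$ with
\[
\int_\Omega\mu_\omega(\{y:gyh\in A\cap S(b)\})\,dP(\omega)>0.
\]
By Lemma~\ref{l:gap} and \eqref{e:incl}, some $\omega$ satisfies $\mu_\omega(\{y:gyh\in A\cap Y(c_\omega,\alpha_\omega)\})>0$. This contradicts \eqref{e:bad}.
\end{proof}

\section{On groups with an infinite-dimensional Banach quotient}

In a Banach space, a random perturbation can carry a sequence $\alpha\in2^\N$ in such a way that, after any fixed translation, $\alpha$ can be recovered up to countably many possibilities. As in randomized coding against a jammer, the point is that the translation cannot depend on the random choices.

\begin{thm}\label{t:code}
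Suppose that $G$ admits a continuous homomorphism onto an infinite-dimensional Banach space. Then there are Borel maps $\psi_k:G\to2^\N$, $k\in\N$, such that for every $\alpha\in2^\N$ the set
\[
Z_\alpha=\{z\in G:\psi_k(z)=\alpha\text{ for some }k\}
\]
is prevalent.
\end{thm}

\begin{proof}
Preimages of shy sets under continuous surjective homomorphisms of Polish groups are shy (\cite[Proposition 8]{Dou}, \cite[Lemma 2.1]{EP}). So we may assume that $G$ is itself a separable real Banach space $X$.

\medskip
\textbf{Step 1.} \emph{Construction of the maps.}

Put
\[
\delta_n=16^{-n},\qquad R_n=2^n\delta_{n+1}^{-2},\qquad \Gamma_n=\prod_{k\le n}\big(\{0,1\}\times\{1,\dots,R_k\}\big).
\]
The \emph{children} of $t\in\Gamma_n$ are its extensions in $\Gamma_{n+1}$. By induction on $n$ we choose $f_t\in X^*$ and $v_t\in X$, for $t\in\Gamma_n$, such that
\begin{equation}\label{e:bio}
\sum_{t\in\Gamma_n}f_t(x)^2\le\|x\|^2\quad(x\in X),\qquad \|v_t\|\le3,\qquad f_t(v_t)=1,
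\end{equation}
and $f_t(v_{t'})=0$ for all $t'\in\Gamma_0\cup\dots\cup\Gamma_n$ other than $t$.

The functionals vanishing on the previously chosen vectors form an infinite-dimensional Banach space. By Dvoretzky's theorem \cite{Dvo}, such a space contains subspaces of every finite dimension that are $2$-isomorphic to Euclidean spaces. So we may choose the $f_t$ in it with
\[
\tfrac12\|a\|_2\le\Big\|\sum_{t\in\Gamma_n}a_tf_t\Big\|\le\|a\|_2\qquad(a\in\ell_2(\Gamma_n)).
\]
By duality, the operator $x\mapsto(f_t(x))_{t\in\Gamma_n}$ has norm at most $1$, and the image of the unit ball contains the open ball of radius $1/2$ in $\ell_2(\Gamma_n)$. This gives the required vectors $v_t$.

For $t\in\bigcup_n\Gamma_n$ and $z\in X$, define $\psi_t(z)$ as follows. Start at $t$. From a node in $\Gamma_n$, move to its child $t'$ with $f_{t'}(z)>\delta_{n+1}/2$, provided that there is exactly one such child. If this can be continued forever, let $\psi_t(z)$ be the sequence of binary coordinates of the resulting branch. Otherwise put $\psi_t(z)=(0,0,\dots)$. These are countably many Borel maps.

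\medskip
\textbf{Step 2.} \emph{Construction of a testing measure.}

Fix $\alpha$. Let the $\xi_k$ be independent and uniform on $\{1,\dots,R_k\}$, and put
\[
t_n=\big((\alpha(k),\xi_k)\big)_{k\le n}\in\Gamma_n,\qquad y=\sum_n\delta_nv_{t_n}.
\]
For $t\in\Gamma_n$ we have
\begin{equation}\label{e:tail}
\big|f_t(y)-\delta_n\mathbf 1_{\{t=t_n\}}\big|\le3\sum_{k>n}\delta_k=\delta_n/5.
\end{equation}

Fix $x\in X$ and put $B_n=\{t\in\Gamma_n:|f_t(x)|\ge\delta_n/4\}$. By \eqref{e:bio}, $|B_n|\le16\|x\|^2\delta_n^{-2}$. The node $t_n$ takes each value with probability at most $1/R_n$. So the probability that it has a child in $B_{n+1}$ is at most
\[
|B_{n+1}|/R_n\le16\|x\|^22^{-n}.
\]
By the Borel--Cantelli lemma, almost surely there is $n_0$ such that no $t_n$ with $n\ge n_0$ has a child in $B_{n+1}$. Since $1/4+1/5<1/2$, it follows from \eqref{e:tail} that, for $n\ge n_0$, the node $t_{n+1}$ is the unique child $t'$ of $t_n$ with $f_{t'}(x+y)>\delta_{n+1}/2$. Hence $\psi_{t_{n_0}}(x+y)=\alpha$.

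Thus, for every $x$, we have $x+y\in Z_\alpha$ almost surely. The law of $y$ is a testing measure for $X\setminus Z_\alpha$.
\end{proof}

\begin{cor}\label{c:ban}
If $G$ admits a continuous homomorphism onto an infinite-dimensional Banach space, then every non-shy Borel set $A\subseteq G$ is splittable.
\end{cor}

\begin{proof}
Identify the range $2^\N$ of the maps $\psi_k$ with $(2^\N)^\N$, and let $\chi_k(z)\in2^\N$ be the $k$-th component of $\psi_k(z)$. If $A$ is not splittable, then for each $k$ there is $\beta_k$ such that $A\cap\chi_k^{-1}(\beta_k)$ is shy. For $\alpha=(\beta_k)_{k\in\N}$ we have
\[
A\cap Z_\alpha\subseteq\bigcup_k\big(A\cap\chi_k^{-1}(\beta_k)\big).
\]
Since $Z_\alpha$ is prevalent, $A$ is shy, a contradiction.
\end{proof}

\begin{cor}
If $G$ admits a continuous homomorphism onto an infinite-dimensional Banach space, then $G$ is a union of $\aleph_1$ shy Borel sets, and every subset of $G$ of cardinality less than $2^{\aleph_0}$ is shy.
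\end{cor}

\begin{proof}
Each point belongs to $Z_\alpha$ for only countably many $\alpha$. Hence the sets $G\setminus Z_\alpha$, for any $\aleph_1$ distinct values of $\alpha$, cover $G$. For the same reason, a set of cardinality less than $2^{\aleph_0}$ misses some $Z_\alpha$.
\end{proof}

\begin{rem}
Under Martin's Axiom, $\mathbb Z^\N$ is not a union of fewer than $2^{\aleph_0}$ shy sets \cite{Ban,EP}. So the conclusion of Theorem~\ref{t:code} cannot be proved in ZFC for all the groups of Corollary~\ref{c:prod}.
\end{rem}

\section{On the existence of objective consistent estimates}

\begin{thm}\label{t:main}
Let $G$ be a non-locally-compact Polish group admitting an invariant metric. Let $T$ be a consistent estimate for a statistical structure $(\mu_\theta)_{\theta\in\Theta}$ on $G$ with $\card(\Theta)\ge2$, and let $\theta_0\in\Theta$. Assume that either
\begin{enumerate}
\item[(i)] $T^{-1}(\theta_0)$ is uniformly non-shy, or
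\item[(ii)] $T^{-1}(\theta_0)$ is non-shy and one of the conditions \textup{(A)}, \textup{(B)}, \textup{(C)} of Section~1 holds.
\end{enumerate}
Then the structure has an objective consistent estimate $T_1$. It can be chosen equal to $T$ outside $T^{-1}(\theta_0)$, and measurable with respect to every $\sigma$-algebra on $\Theta$ for which $T$ is measurable.
\end{thm}

\begin{proof}
Let $K$ be a $\sigma$-compact set with $\mu_{\theta_0}(K)=1$, and put $A=T^{-1}(\theta_0)\setminus K$. Then $\mu_\theta(A)=0$ for all $\theta$. Since $K$ is shy, $A$ is non-shy, and in case (i) it is uniformly non-shy by Lemma~\ref{l:uns}(ii). So $A$ is splittable, by Theorem~\ref{t:uns} in case (i), and by Corollary~\ref{c:prod}, Corollary~\ref{c:ban} or Theorem~\ref{t:bp} in case (ii).

Let $\psi$ split $A$, and let $\iota:2^\N\to G$ be a Borel isomorphism. Put
\[
T_1(z)=\begin{cases}T(\iota(\psi(z))),&z\in A,\\ T(z),&z\notin A.\end{cases}
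\]
Then $T_1$ is the composition of $T$ with a Borel map $G\to G$, which gives the assertion on measurability. In particular its fibres are Borel. It is consistent because $A$ is null for every $\mu_\theta$.

Let $\theta\in\Theta$. The fibre $T^{-1}(\theta)$ is non-empty, so $T(\iota(\alpha))=\theta$ for some $\alpha$. Hence $T_1^{-1}(\theta)$ contains the non-shy set $A\cap\psi^{-1}(\alpha)$. Its complement contains another fibre of $T_1$, and so is non-shy too. Thus $T_1$ is objective.
\end{proof}

\begin{cor}\label{c:crit}
Let $G$ be a non-locally-compact Polish group admitting an invariant metric, and assume one of \textup{(A)}, \textup{(B)}, \textup{(C)}. For a statistical structure $(\mu_\theta)_{\theta\in\Theta}$ on $G$ with $\card(\Theta)\ge2$, the following are equivalent:
\begin{enumerate}
\item[(i)] there is an objective consistent estimate;
\item[(ii)] some consistent estimate has a non-shy fibre;
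\item[(iii)] there is a consistent estimate, and some non-shy Borel set is null for every $\mu_\theta$.
\end{enumerate}
\end{cor}

\begin{proof}
Clearly (i) implies (ii), and Theorem~\ref{t:main} gives the converse. The set $A$ in its proof shows that (ii) implies (iii). Given (iii), redefine a consistent estimate to be constant on the common null set; this gives (ii).
\end{proof}

By Lemma~\ref{l:uns}(iii), Theorem~\ref{t:main}(i) contains \cite[Theorem 6.21]{KKP}. The following example shows that it is strictly stronger in every $G$.

\begin{ex}
Let $U\subseteq G$ be a non-empty open set whose complement has non-empty interior. Put $\Theta=G\setminus U$, and let $\mu_\theta$ be the Dirac measure at $\theta$. Every consistent estimate $T$ satisfies $T^{-1}(\theta)\subseteq U\cup\{\theta\}$, so none has a prevalent fibre. On the other hand, the estimate which is the identity on $\Theta$ and constant on $U$ has a uniformly non-shy fibre. Hence an objective estimate exists.
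\end{ex}

\begin{rem}\label{r:nec}
Any proof of Corollary~\ref{c:crit} has to split arbitrary non-shy sets. Indeed, let $A$ be a non-shy Borel set. After removing a Cantor set from $A$, we may assume that $G\setminus A$ has cardinality $2^{\aleph_0}$. The Dirac measures at the points of $G\setminus A$ satisfy (iii). The fibres of an objective estimate for this structure, each with one point removed, partition $A$ into $2^{\aleph_0}$ non-shy Borel sets.
\end{rem}

Finally, ``objective'' cannot be replaced by ``strong objective'' in Theorem~\ref{t:main}. The next example also answers \cite[Problem 6.1]{KKP} in the negative, when the invariant metric is regarded as given.

\begin{ex}
Every separable real Banach space has an equivalent norm whose only surjective linear isometries are $\pm\mathrm{id}$ \cite{Bel}. Let $X$ be an infinite-dimensional space with such a norm. We show that, for the norm metric, no statistical structure on $X$ with uncountable $\Theta$ has a strong objective estimate.

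Suppose that $T$ is one. By the Mazur--Ulam theorem, every surjective isometry of $X$ has the form $x\mapsto\pm x+a$. So there is a non-shy Borel set $F$ such that, for uncountably many $\theta$, the fibre $T^{-1}(\theta)$ differs from some translate $F+a_\theta$ by a shy set. By separability, there are distinct such parameters $\theta_0,\theta_1,\dots$ with $a_{\theta_n}\to a_{\theta_0}$. The Borel set
\[
F'=\bigcap_n\big(T^{-1}(\theta_n)-a_{\theta_n}\big)
\]
differs from $F$ by a shy set, so it is non-shy. Its translates $F'+a_{\theta_n}$ are pairwise disjoint, so $a_{\theta_n}-a_{\theta_0}\notin F'-F'$ for $n\ge1$. This contradicts Christensen's theorem \cite{Chr} that the difference set of a non-shy Borel set in an abelian Polish group is a neighbourhood of $0$.
\end{ex}

The following question remains open.

\begin{prob}
Is it provable in ZFC that every non-shy Borel subset of every non-locally-compact Polish group admitting an invariant metric is splittable?
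\end{prob}

\begin{thebibliography}{99}

\bibitem{Ban} T.~Banakh, Cardinal characteristics of the ideal of Haar null sets, \emph{Comment. Math. Univ. Carolin.} \textbf{45} (2004), 119--137.

\bibitem{Bel} S.~F.~Bellenot, Banach spaces with trivial isometries, \emph{Israel J. Math.} \textbf{56} (1986), 89--96.

\bibitem{BHS} J.~Brendle, G.~Hjorth and O.~Spinas, Regularity properties for dominating projective sets, \emph{Ann. Pure Appl. Logic} \textbf{72} (1995), 291--307.

\bibitem{Chr} J.~P.~R.~Christensen, On sets of Haar measure zero in abelian Polish groups, \emph{Israel J. Math.} \textbf{13} (1972), 255--260.

\bibitem{Dou} R.~Dougherty, Examples of non-shy sets, \emph{Fund. Math.} \textbf{144} (1994), 73--88.

\bibitem{Dud} R.~M.~Dudley, \emph{Real Analysis and Probability}, Cambridge University Press, 2002.

\bibitem{Dvo} A.~Dvoretzky, Some results on convex bodies and Banach spaces, in: \emph{Proc. Internat. Sympos. Linear Spaces (Jerusalem, 1960)}, 1961, 123--160.

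\bibitem{EN} M.~Elekes and D.~Nagy, Haar null and Haar meager sets: a survey and new results, \emph{Bull. London Math. Soc.} \textbf{52} (2020), 561--619; arXiv:1606.06607.

\bibitem{EP} M.~Elekes and M.~Po\'or, Cardinal invariants of Haar null and Haar meager sets, arXiv:1908.05776.

\bibitem{IS} J.~I.~Ihoda and S.~Shelah, $\Delta^1_2$-sets of reals, \emph{Ann. Pure Appl. Logic} \textbf{42} (1989), 207--223.

\bibitem{Kak} S.~Kakutani, On equivalence of infinite product measures, \emph{Ann. of Math.} \textbf{49} (1948), 214--224.

\bibitem{Kec} A.~S.~Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KKP} M.~Kintsurashvili, T.~Kiria and G.~Pantsulaia, On objective and strong objective consistent estimates of unknown parameters for statistical structures in a Polish group admitting an invariant metric, arXiv:1502.07463.

\bibitem{Sol96} S.~Solecki, On Haar null sets, \emph{Fund. Math.} \textbf{149} (1996), 205--210.

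\bibitem{Sol01} S.~Solecki, Haar null and non-dominating sets, \emph{Fund. Math.} \textbf{170} (2001), 197--217.

\bibitem{Sol05} S.~Solecki, Size of subsets of groups and Haar null sets, \emph{Geom. Funct. Anal.} \textbf{15} (2005), 246--273.

\end{thebibliography}

\end{document}
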